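\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{Assumption}{Assumption}

\newcommand{\R}{\mathbb R}
\newcommand{\eps}{\varepsilon}
\newcommand{\cI}{\mathcal I}
\newcommand{\cC}{\mathcal C}
\newcommand{\cG}{\mathcal G}
\newcommand{\cH}{\mathcal H}
\newcommand{\cP}{\mathcal P}
\newcommand{\cR}{\mathcal R}
\newcommand{\ret}{\mathrm{ret}}
\newcommand{\seq}{\mathrm{seq}}
\newcommand{\ind}{\mathbf 1}
\DeclareMathOperator{\Var}{Var}

\title{Learning the optimal filter and the optimal smoother\\
of an unknown stationary signal in Gaussian noise}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A stationary signal $\mu_i$ with an unknown law is observed in standard Gaussian white noise at times $1,\dots,n$. We ask how closely an empirical Bayes procedure can approach the optimal non-linear filter and smoother. We assume only that $E\mu_i^2$ is bounded, and that the mutual information between the past and the future of the observations is at most $\cI$. For fixed $\cI\ge1$, the minimax regret of retrospective estimation has exact order $\cI\log\log n/\sqrt{\log n}$. That of sequential estimation is $\cI/\log n$, up to a power of $\log\log n$. A small fixed regret takes $e^{\Theta(\cI^2)}$ and $e^{\Theta(\cI)}$ observations, respectively. A kernel estimator attains the upper bounds. For bounded hidden Markov signals with $S$ states, it learns the optimal filter to any fixed accuracy in time polynomial in $S$, and the optimal smoother in time $S^{O(\log S)}$. Polynomially many observations suffice for the smoother as well, but time $S^{o(\log S/\log\log S)}$ does not, unless noisy parities in dimension $N$ can be learned in time $e^{o(N/\log N)}$.
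\end{abstract}

\section{Introduction and Preliminaries}\label{sec:int}

Let $Y_i=\mu_i+\eps_i$, where the $\eps_i$ are i.i.d.\ $N(0,1)$ and independent of the stationary process $(\mu_i)_{i\in\mathbb Z}$. The law $P$ of this process is unknown, and $\mu_1,\dots,\mu_n$ are to be estimated with squared error loss. Write $Y_a^b=(Y_a,\dots,Y_b)$. A \emph{retrospective} estimator of $\mu_i$ may use $Y_1^n$, and a \emph{sequential} one may use only $Y_1^i$. If $P$ were known we would apply the optimal smoother or the optimal filter, whose risks are
\[
r_n^{\ret}(P)=\frac1n\sum_{i=1}^nE\Var(\mu_i\mid Y_1^n),\qquad
r_n^{\seq}(P)=\frac1n\sum_{i=1}^nE\Var(\mu_i\mid Y_1^i).
\]
The \emph{regret} of an estimator is its risk $n^{-1}\sum_iE(\hat\mu_i-\mu_i)^2$ minus the relevant one of these two numbers.

Under a linear Gaussian state-space model the optimal procedures are those of Kalman. Greenshtein, Mansura and Ritov (2014) showed how to improve on them when the model fails. They start with a predictor $\tilde\mu_i$ that does not use $Y_i$, and learn the best correction of the form $\tilde\mu_i+g(Y_i-\tilde\mu_i)$. They also raise the question of which of the two setups is the harder one. For their class of corrections they obtain the same guarantee in both.

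The best such correction is in general not optimal. Our purpose is to find what it costs to go all the way to $r_n^{\ret}$ and $r_n^{\seq}$ without a model. The two setups then behave very differently. In the following summary, $E\mu_0^2$ is bounded and $\cI\ge1$ bounds the mutual information between the past and the future of $(Y_i)$. The last two rows concern bounded functions of an unknown stationary Markov chain with $S$ states, and a small fixed regret.

\begin{center}\small
\begin{tabular}{l|ll}
 & Sequential & Retrospective\\ \hline
Minimax regret, $\cI$ fixed & $\cI(\log\log n)^{O(1)}/\log n$ & $\asymp\cI\log\log n/\sqrt{\log n}$\\
Sample size for a small fixed regret & $e^{\Theta(\cI)}$ & $e^{\Theta(\cI^2)}$\\
$S$ states: sample size & $S^{O(1)}$ & $S^{O(1)}$\\
$S$ states: computing time & $S^{O(1)}$ & $S^{O(\log S)}$
\end{tabular}
\end{center}

The exponent in the last entry cannot be lowered to $o(\log S/\log\log S)$, unless there is an algorithm for learning parities with noise that is faster than any we know of. This is our only conditional statement.

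There is one reason for all the differences. A unit of side information lowers the total risk of a filter by about one unit, up to logarithms. It can lower the total risk of a smoother over $k$ observations by $\sqrt k$. This happens when the signal is an error correcting code at the threshold of decodability, and a code with $m$ bits of memory can stay at that threshold for about $m^2$ steps.

\subsection{Empirical Bayes and dependent parameters}

The compound decision theory of Robbins (1951) was extended to rules that use a window of neighboring observations by Gilliland and Hannan (1969), among others. Weissman et al.\ (2005, 2007) treated finite alphabets in this way, and Sivaramakrishnan and Weissman (2008) treated bounded real signals. With slowly growing windows their procedures approach the optimal risk under each stationary law, but no rate relative to that risk follows. A rate requires knowing how much the distant observations matter, and this is usually settled by conditions that imply exponential forgetting, as in Lember and Sova (2021). Greenshtein et al.\ (2014, 2019), and recently Han and Zhang (2026) for correlated errors, use coordinate-wise rules as the benchmark.

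The closest work is that of Sharan et al.\ (2018) on \emph{prediction}. They show that if the past--future information is $\cI$, then a window of length $\cI/\eta$ predicts the next observation to within $\eta$ in relative entropy, with no mixing condition. Our sequential upper bound combines their argument with an inequality of Jiang and Zhang (2009). The main new results here are the retrospective ones.

Noisy parities were embedded in hidden Markov models by Kearns et al.\ (1994) and Mossel and Roch (2006), to show that the \emph{law} of such a model is hard to learn. Sharan et al.\ (2018) and Han, Jiang and Wu (2024) give computational lower bounds for prediction when the accuracy is high or the alphabet is large. None of these constructions shows that a fixed average accuracy is hard for a bounded signal in Gaussian noise, and for filtering it is not. For smoothing we need a further device, by which a vanishing fraction of parity symbols determines the risk at a fixed fraction of all times.

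Our lower bounds use standard tools of coding theory. These are random trellis codes (Viterbi, 1967), soft covering (Han and Verd\'u, 1993), the normal approximation near capacity (Polyanskiy et al., 2010), and the use of a short checksum to choose from a list of candidates.

\subsection{Estimated window functions}\label{sec:est}

We use a kernel version of the formula $z+\nabla f(z)/f(z)$ for the Bayes rule (Brown, 1971). Greenshtein et al.\ (2014) apply it to a scalar residual, and we apply it to a window. Fix an integer $k\ge1$ and $\lambda\ge1$, and let $W_i=Y_{i-k+1}^i$ for $k\le i\le n$. Put $\Omega=10\sqrt{k\lambda}$, $\rho=e^{-11k\lambda}$, and
\[
K(z)=\frac1{(2\pi)^k}\int_{\|\omega\|\le\Omega}\cos(\omega\cdot z)\,d\omega,\qquad
\hat p_i(z)=\frac1n\sum_{j=k}^{i-k}K(z-W_j),\qquad z\in\R^k .
\]
A Fourier kernel was used for empirical Bayes in one dimension by Zhang (1997). The $l$th mean in the window $W_i$ is estimated by
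\[
\hat\theta_{il}=Y_{i-k+l}+\Bigl[\frac{\partial_l\hat p_i(W_i)}{\hat p_i(W_i)\vee\rho}\Bigr]_\lambda ,
\]
where $[\,\cdot\,]_\lambda$ is truncation to $[-e^\lambda,e^\lambda]$. Our two estimators are
\begin{equation}\label{eq:est}
\hat\mu_i^{\seq}=\hat\theta_{ik}\quad(k\le i\le n),\qquad
\hat\mu_i^{\ret}=\frac1k\sum_{l=1}^k\hat\theta_{i+k-l,\,l}\quad(k\le i\le n-k+1),
\end{equation}
and they equal $Y_i$ for the remaining $i$. They require $O(n^2)$ evaluations of the radial Bessel kernel $K$ and of its gradient, so they are computable in time polynomial in $n$.

\begin{proposition}\label{prop:window}
Let $(\mu_i)$ be stationary with $E\mu_0^2\le A$, and let $n\ge e^{64k\lambda}$. There is a $C$, depending only on $A$, such that the risks of $\hat\mu^{\ret}$ and $\hat\mu^{\seq}$ are at most, respectively,
\[
\frac1k\sum_{l=1}^kE\Var(\mu_l\mid Y_1^k)+Ce^{-\lambda}\qquad\text{and}\qquad E\Var(\mu_k\mid Y_1^k)+Ce^{-\lambda}.
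\]
\end{proposition}

The proof is in the Appendix.

\subsection{Assumptions}

Mutual information is denoted by $I(\cdot\,;\cdot)$, and logarithms are natural.

\begin{Assumption}\label{ass1}
The process $(\mu_i)$ is stationary and $E\mu_0^2\le A$, where $A\ge1$ is fixed.
\end{Assumption}

\begin{Assumption}\label{ass2}
$I(Y_{\le0};Y_{>0})\le\cI$, where $\cI\ge1$.
\end{Assumption}

The quantity in Assumption \ref{ass2} is the predictive information of Bialek et al.\ (2001). Let $\cP(\cI)$ be the set of laws that satisfy both assumptions. Let $\cR_n^{\ret}(\cI)$ and $\cR_n^{\seq}(\cI)$ be the minimax regrets over $\cP(\cI)$.

\medskip\noindent{\bf Remark:}
If $\mu_i$ is a function of a stationary Markov chain with $S$ states, the predictive information is at most $\log S$, however slowly the chain mixes. It is also finite for a stable linear state-space model $X_i=FX_{i-1}+V_i$, $\mu_i=\beta\cdot X_i$, with any i.i.d.\ innovations of finite variance. Indeed, it is then at most
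\[
I(X_0;Y_{>0}\mid V_{>0})\le\tfrac12\sum_{j\ge1}\Var(\beta\cdot F^jX_0).
\]
This covers the stationary Kalman models, and the autoregression with rare shocks simulated by Greenshtein et al.\ (2014).

\medskip
Unless stated otherwise, $c$, $C$ and $n_0$ are positive constants that depend only on $A$. The standard normal density in any dimension is $\varphi$, the normal distribution function is $\Phi$, and
\[
\Lambda(t)=\log(e+1/t).
\]

\section{Retrospective estimation}\label{sec:ret}

By Proposition \ref{prop:window} we can learn to use a block of $k$ observations. We need to know how much the observations outside the block could add.

Let $\theta\in\R^k$ be square integrable and let $J$ be any random element. Let $Z=\theta+\eps$, where $\eps$ is a standard normal vector independent of $(\theta,J)$. Denote by $p$ the density of $Z$, and by $p_J$ its conditional density given $J$. Put $\ell=\log(p_J/p)$, evaluated at $Z$ inside expectations, so that $E\ell=I(J;Z)$. Knowing $J$ lowers the total Bayes risk by
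\[
\Delta=E\|E(\theta\mid Z,J)-E(\theta\mid Z)\|^2=E\|\nabla\ell\|^2 .
\]

\begin{lemma}\label{lem:side}\mbox{}
\begin{itemize}
\item[i)] For every $T\ge0$, $\ \Delta\le8kP(\ell\ge T)+(2T+6)\sqrt k$.
\item[ii)] If $t\ge(1+I(J;Z))/\sqrt k$, then $\Delta/k\le18\,t\,\Lambda(t)^{1/2}$.
\end{itemize}
\end{lemma}

The proof is a truncated form of de Bruijn's identity, for which see Guo et al.\ (2005). The comparison of boundary information with fluctuations of size $\sqrt k$ is in the spirit of Aizenman and Wehr (1990).

\begin{proof}
Let $V=\|\eps\|^2-k$, so $EV^2=2k$. With $\nabla^2$ denoting the Laplacian, $\nabla^2p_J/p_J=E(V\mid Z,J)$ and $\nabla^2p/p=E(V\mid Z)$. Since $P(\ell\le-s)\le e^{-s}$, we have $E\ell_-\le1$ and $E\ell_-^2\le2$. The vector field $(\ell\wedge T)\nabla p_J-e^{\ell\wedge T}\nabla p$ is locally Lipschitz, and its divergence is
\[
\ind(\ell<T)\,p_J\|\nabla\ell\|^2+(\ell\wedge T)\nabla^2p_J-e^{\ell\wedge T}\nabla^2p .
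\]
By the Cauchy--Schwarz inequality, the field and these three terms are integrable for almost every $J$. So the divergence integrates to zero. Let $\chi(z)$ be the average of $e^{\ell(z)\wedge T}$ over the marginal law of $J$, and note that $0\le\chi\le1$. Then
\[
E\bigl[\|\nabla\ell\|^2\ind(\ell<T)\bigr]=-E[(\ell\wedge T)V]+E[\chi(Z)V]
\le-E[(\ell_+\wedge T)V]+2\sqrt k+\sqrt{2k}.
\]
Next, $\nabla\ell=E(\eps\mid Z)-E(\eps\mid Z,J)$. Hence $\|\nabla\ell\|^2\le2Q_1+2Q_2$, where $Q_1$ and $Q_2$ are conditional expectations of $\|\eps\|^2$. By Jensen's inequality,
$E(Q_j-2k)_+\le E(V-k)_+\le EV^2/(4k)=1/2$.
The event $\ell\ge T$ therefore contributes at most $8kP(\ell\ge T)+2$. Together,
\begin{equation}\label{eq:side}
\Delta\le8kP(\ell\ge T)+E[(\ell_+\wedge T)(-V)]+6\sqrt k ,
\end{equation}
and i) follows.

For ii) take $T=\sqrt k$, and note that $E\ell_+\le I(J;Z)+1\le t\sqrt k$. The first and last terms of \eqref{eq:side} are at most $8kt$ and $6kt$. Let $s_0=2\sqrt{k\Lambda(t)}$. The chi-square bound $P(-V>s)\le e^{-s^2/4k}$ gives $E(-V-s_0)_+\le t\sqrt{\pi k}$. So the middle term is at most
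$s_0E\ell_++TE(-V-s_0)_+\le kt\,(2\Lambda(t)^{1/2}+\sqrt\pi)$.
\end{proof}

\begin{theorem}\label{th:ret}
Under Assumptions \ref{ass1} and \ref{ass2}, let $n\ge n_0$ and $t=\cI/\sqrt{\log n}$.
\begin{itemize}
\item[i)] With $\lambda=\Lambda(t)$ and $k=\lfloor\log n/(64\lambda)\rfloor$, the regret of $\hat\mu^{\ret}$ is at most $C\min\{1,t\Lambda(t)\}$.
\item[ii)] $\cR_n^{\ret}(\cI)\ge c\min\{1,t\Lambda(t)\}$.
\end{itemize}
\end{theorem}

\begin{proof}
i) Since $\cI\ge1$, we have $\lambda\le\log(e+\sqrt{\log n})$, so $k\asymp\log n/\lambda$. Take $\theta=\mu_1^k$ and $J=(Y_{\le0},Y_{>k})$. By the chain rule,
\begin{equation}\label{eq:cuts}
I(J;Y_1^k)\le I(Y_{\le0};Y_{>0})+I(Y_{\le k};Y_{>k}),
\end{equation}
which is at most $2\cI$. The risk per coordinate given $(J,Y_1^k)$ is that of the smoother based on the whole two-sided sequence, so it is at most $r_n^{\ret}$. By Proposition \ref{prop:window} and Lemma \ref{lem:side}, the regret is at most
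\[
Ce^{-\lambda}+18\,\frac{3\cI}{\sqrt k}\,\Lambda\Bigl(\frac{3\cI}{\sqrt k}\Bigr)^{1/2}
\le Ct+Ct\sqrt\lambda\,\Lambda(t)^{1/2}.
\]
By Proposition \ref{prop:window} it is also at most a constant.

ii) The proof is given in Section \ref{sec:low}.
\end{proof}

The two parts match uniformly in $\cI$ and $n$. In particular, for a small fixed $\eta$, the sample size beyond which the minimax regret is at most $\eta$ is $e^{\Theta(\cI^2)}$.

\section{Sequential estimation}\label{sec:seq}

When only the past is available, $\log n$ takes the place of $\sqrt{\log n}$.

\begin{theorem}\label{th:seq}
Under Assumptions \ref{ass1} and \ref{ass2}, let $n\ge n_0$ and $t=\cI/\log n$.
\begin{itemize}
\item[i)] With $\lambda=\Lambda(t)$ and $k=\lfloor\log n/(64\lambda)\rfloor$, the regret of $\hat\mu^{\seq}$ is at most $C\min\{1,t\Lambda(t)^4\}$.
\item[ii)] $\cR_n^{\seq}(\cI)\ge c\min\{1,t\}$.
\end{itemize}
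\end{theorem}

We use the following result of Jiang and Zhang (2009, Theorem 3), in the form given by Saha and Guntuboyina (2020, Theorem E.1). Let $f$ and $g$ be location mixtures of $N(0,1)$, let $H^2=\int(\sqrt f-\sqrt g)^2$, and let $0<\varrho\le1/10$. Then, with a universal $C$,
\begin{equation}\label{eq:JZ}
\int\Bigl(\frac{f'}{f\vee\varrho}-\frac{g'}{g\vee\varrho}\Bigr)^2f\le CH^2\max\{|\log\varrho|^3,|\log H|\}.
\end{equation}

\begin{lemma}\label{lem:scalar}
Let $\cG\subset\cG'$ be $\sigma$-fields such that $\eps_i$ is independent of $(\cG',\mu_i)$, and let $E\mu_i^2\le A$. For every $t>0$,
\[
E\Var(\mu_i\mid Y_i,\cG)-E\Var(\mu_i\mid Y_i,\cG')\le C\bigl\{I(Y_i;\cG'\mid\cG)+t\bigr\}\Lambda(t)^3 .
\]
\end{lemma}

\begin{proof}
The left side is at most 1, so assume $t\le1$. Let $f$ and $g$ be the densities of $Y_i$ given $\cG'$ and $\cG$. The left side equals $E(f'/f-g'/g)^2(Y_i)$. Take $\varrho=t^3/10$. Splitting at $|Y_i|=\varrho^{-1/3}$ gives $P(f(Y_i)<\varrho)\le(3+A)\varrho^{2/3}$, and the same holds for $g$. Both $(f'/f)(Y_i)$ and $(g'/g)(Y_i)$ are conditional expectations of $-\eps_i$, so their fourth moments are at most 3. Each is therefore within $C\varrho^{1/3}\le Ct$, in mean square, of its regularized version in \eqref{eq:JZ}. Finally, $H^2|\log H|\le H^2\Lambda(t)+t$ and $EH^2\le I(Y_i;\cG'\mid\cG)$.
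\end{proof}

\begin{proof}[Proof of Theorem \ref{th:seq}]
i) Following Sharan et al.\ (2018), let $a_j=I(Y_j;Y_{\le0}\mid Y_1^{j-1})$. The chain rule gives $\sum_ja_j\le\cI$. By stationarity $a_j=I(Y_0;Y_{<0}\mid Y_{1-j}^{-1})$, which is non-increasing in $j$. Hence $a_k\le\cI/k\le Ct\lambda$. Apply Lemma \ref{lem:scalar} with $i=k$, $\cG=\sigma(Y_1^{k-1})$ and $\cG'=\sigma(Y_{<k})$. Since $E\Var(\mu_k\mid Y_{\le k})\le r_n^{\seq}$, Proposition \ref{prop:window} completes the proof.

ii) The proof is given in Section \ref{sec:low}.
\end{proof}

We have not found the exact power of $\Lambda$ in Theorem \ref{th:seq}. It does not affect the sample size for a small fixed regret, which is $e^{\Theta(\cI)}$. The estimators need not know $A$ or $\cI$. With $\lambda=\log\log n$, the same proofs give the bounds $C\cI\log\log n/\sqrt{\log n}$ and $C\cI(\log\log n)^4/\log n$.

\section{Least favorable processes}\label{sec:low}

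All our examples consist of independent packets separated by idle periods. Let $\Pi$ be a law on $\R^B$ and let $0<w\le1/2$. Let $U=(U_i)$ be the stationary Markov chain on $\{0,1,\dots,B\}$ which moves from 0 to 1 with probability $a=w/((1-w)B)$, and otherwise stays at 0. From 1 it proceeds through $2,\dots,B$ and returns to 0. Thus $P(U_0=u)=w/B$ for $u\ge1$. For each excursion draw an independent packet $\theta\sim\Pi$, and set $\mu_i=\theta_{U_i}$ during the excursion. Set $\mu_i=0$ when $U_i=0$. The resulting stationary law is denoted $P(\Pi,w)$.

For a single noisy packet $Z=\theta+\eps$, put $D=\max_uI(Z_1^u;Z_{u+1}^B)$ and
\[
v^{\ret}(\Pi)=\frac1B\sum_{u=1}^BE\Var(\theta_u\mid Z),\qquad
v^{\seq}(\Pi)=\frac1B\sum_{u=1}^BE\Var(\theta_u\mid Z_1^u).
\]
Let $h$ be the binary entropy function. The next lemma shows that not knowing where the packets begin costs very little.

\begin{lemma}\label{lem:packet}
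Let $B\ge2$, $B^{-2}\le w\le1/2$ and $n\ge B^4$. Suppose that $E\mu_0^2\le1$ under $P=P(\Pi,w)$. Then
\begin{itemize}
\item[i)] $I(Y_{\le0};Y_{>0})\le h(w)+w\log B+wD$;
\item[ii)] $0\le r_n^{\ret}(P)-wv^{\ret}(\Pi)\le C(\log B)^{3/2}\{(1+wD)B^{-5/8}+wB^{-3/8}\}$;
\item[iii)] $0\le r_n^{\seq}(P)-wv^{\seq}(\Pi)\le Cw(\log B)^4/B$.
\end{itemize}
\end{lemma}

\begin{proof}
Given $U_0$, or given all of $U$, the past and the future depend on each other only through the packet in progress. Their conditional mutual information is therefore at most $wD$. The entropy of $U_0$ is $h(w)+w\log B$, and i) follows.

The Bayes risk for $\mu_i$ given $U$ and the whole sequence $Y$ is $wv^{\ret}$. Given $U$ and $Y_{\le i}$ it is $wv^{\seq}$. This proves the two lower bounds. The conditional law of $Y_1^j$ given $U$ depends only on $U_1^j$, so
\begin{equation}\label{eq:phase}
I(U;Y_1^j)\le\log(B+1)+jh(a)\le C(1+jw/B)\log B .
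\end{equation}

For ii), estimate each block of length $k=\lceil B^{5/4}\rceil$ from its own observations. An incomplete last block adds at most $k/n$ to the risk. Apply Lemma \ref{lem:side} ii) with $J=(U,Y_{\le0},Y_{>k})$. By \eqref{eq:phase}, and \eqref{eq:cuts} conditioned on $U$, we have $I(J;Y_1^k)\le C(1+kw/B)\log B+2wD$. This gives the bound.

For iii), apply Lemma \ref{lem:scalar} at each $i\le n$, with $\cG=\sigma(Y_1^{i-1})$, $\cG'=\sigma(U,Y_1^{i-1})$ and $t=w/B$. The conditional informations add up to $I(U;Y_1^n)\le Cn(w/B)\log B$. The risk given $(Y_i,\cG')$ equals $wv^{\seq}$ when $i\ge B$, and the earlier times contribute at most $B/n\le w/B$.
\end{proof}

\begin{proof}[Proof of part ii) of Theorems \ref{th:ret} and \ref{th:seq}]
Let $\sigma^2=1/(2w)$, $v=\sigma^2/(1+\sigma^2)\in[1/2,1)$ and $\kappa=\frac12\log(1+\sigma^2)$. Let $\Pi_0$ be the law of $B$ independent $N(0,\sigma^2)$ variables, and let $q$ be the corresponding density of $Z$. Draw a codebook $\cC$ of $M$ independent words from $\Pi_0$, and let $\Pi_\cC$ be uniform on $\cC$. The parameters, chosen in Steps 4 and 5, will satisfy $M\ge n^3$, $B\le C\log n$, $B\to\infty$ and $w\ge B^{-2}$.

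When $\cC$ is averaged out, a packet has the law $\Pi_0$. The information density of its first $s$ coordinates is
\[
\imath_s=\log\frac{\varphi(Z_1^s-\theta_1^s)}{q(Z_1^s)}
=s\kappa+\frac12\sum_{u\le s}\Bigl(\frac{Z_u^2}{1+\sigma^2}-\eps_u^2\Bigr).
\]
It is a sum of $s$ i.i.d.\ terms with mean $\kappa$, variance $v$, and uniformly bounded third absolute central moment.

\smallskip\emph{Step 1: good codebooks.}
Let $p_\cC$ be the density of $Z$ given $\cC$, and let $D_\cC=\int p_\cC\log(p_\cC/q)$. Since $q$ is a product density, $D\le D_\cC$. Conditioning on $(\theta,Z)$ and applying Jensen's inequality to the other $M-1$ words gives
\begin{equation}\label{eq:cover}
ED_\cC\le E\log(1+e^{\imath_B}/M)\le1+E(\imath_B-\log M)_+ .
\end{equation}
Up to an additive constant, $D_\cC$ is the average of $\|\theta\|^2/(2+2\sigma^2)$ over the codebook, minus the mutual information $I_\cC$ between $Z$ and the index of the word sent. The average has variance at most $B/M$. Changing the $j$th word changes $I_\cC$ by at most $h(1/M)$, as is seen by conditioning on whether that word is sent. By the Efron--Stein inequality, $\Var D_\cC\le C(B+\log^2M)/M$.

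Call $\cC$ \emph{good} if $D_\cC\le ED_\cC+1$ and its average squared entry is at most $2\sigma^2$. By Chebyshev's inequality this has probability at least $1-1/n$ for large $n$. For a good codebook, $E\mu_0^2\le1$ under $P(\Pi_\cC,w)$.

\smallskip\emph{Step 2: the codebook cannot be learned.}
At most $n$ packets meet the times $1,\dots,n$, and two of them have the same index with probability at most $n^2/M\le1/n$. Consider the law of $(\mu_1^n,Y_1^n)$ under $P(\Pi_\cC,w)$, averaged over good $\cC$. It is within $2/n$, in total variation, of the law under $P(\Pi_0,w)$. Under the latter every estimator has risk at least $wv$.

Truncating $\hat\mu_i-Y_i$ at $\pm\log n$ raises the risk by at most $4E[\eps_1^2\ind(|\eps_1|>\log n)]=o(1/n)$. After the truncation the loss has second moment $O(\log^4n)$ under both laws. So every estimator has average risk at least $wv-O(n^{-1/3})$ over good codebooks. Suppose that all good codebooks give laws in $\cP(\cI)$. Then, with $*$ standing for either setup,
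\begin{equation}\label{eq:low}
\cR_n^*(\cI)\ge w\{v-Ev^*(\Pi_\cC)\}-\gamma_n-O(n^{-1/3}),
\end{equation}
where $\gamma_n$ is the largest value, over good $\cC$, of the relevant upper bound in Lemma \ref{lem:packet}.

\smallskip\emph{Step 3: the gain from knowing the codebook.}
Let $u\le s\le B$ and $\theta_u^\cC=E(\theta_u\mid Z_1^s,\cC)$. Since $E(\theta_u\mid Z_1^s)=vZ_u$,
\[
v-E\Var(\theta_u\mid Z_1^s,\cC)=E(\theta_u^\cC-vZ_u)^2 .
\]
Put $d_u=|\theta_u-vZ_u|$. The posterior weight of a wrong word is at most its likelihood divided by that of the true word. Averaging over the wrong words gives
\[
E\bigl(|\theta_u^\cC-\theta_u|\bigm|\theta,Z\bigr)\le Me^{-\imath_s}(d_u+1).
\]
If $\imath_s\ge\log M+2$ and $d_u\ge1/2$, this is at most $d_u/2$. The conditional mean of $|\theta_u^\cC-vZ_u|$ is then at least $1/4$. Therefore
\begin{equation}\label{eq:gain}
v-E\Var(\theta_u\mid Z_1^s,\cC)\ge\tfrac1{16}P(\imath_s\ge\log M+2,\ d_u\ge\tfrac12).
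\end{equation}
The $d_u$ are i.i.d.\ with the law of $|N(0,v)|$, so $P(d_u\ge1/2)>0.4$.

\smallskip\emph{Step 4: the retrospective case.}
The classes $\cP(\cI)$ increase with $\cI$, so we may assume that $t=\cI/\sqrt{\log n}\le1$. For a small absolute constant $c_1$, choose
\[
w^2=c_1t\Lambda(t),\qquad \Phi(-z)=w,\qquad B=\lceil3\log n/\kappa\rceil,\qquad M=\bigl\lceil e^{B\kappa+z\sqrt{vB}}\bigr\rceil .
\]
Then $\kappa\asymp z^2\asymp\log(1/w)\ge\Lambda(t)/4$. Since $t\ge(\log n)^{-1/2}$, we have $B\ge c\log n/\log\log n$ and $w\ge B^{-0.3}$ for large $n$. We apply the Berry--Esseen theorem, in its uniform and its $L^1$ forms. With \eqref{eq:cover} and the bound $E(N(0,1)-z)_+\le w/z$, it gives
\[
P(\imath_B\ge\log M+2)\ge w-CB^{-1/2},\qquad ED_\cC\le w\sqrt B/z+C .
\]
By Lemma \ref{lem:packet}, the predictive information for a good codebook is at most
\[
h(w)+Cw+w\log B+Cw^2\sqrt{\log n}\big/\log(1/w),
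\]
with $C$ not depending on $c_1$. The last term is at most $4Cc_1\cI$. Also $w\le t^{1/4}\le\cI(\log n)^{-1/8}$, so $w\log B=o(\cI)$. The sum is thus at most $\cI$ if $c_1$ is small and $n$ is large.

With probability $1-e^{-cB}$, at least a third of the $d_u$ exceed $1/2$. Averaging \eqref{eq:gain} over $u$, with $s=B$, gives $v-Ev^{\ret}(\Pi_\cC)\ge(1-o(1))w/48$. Since $D\le w\sqrt B+C$ and $w\ge B^{-0.3}$, we have $\gamma_n=o(w^2)$. Now \eqref{eq:low} gives $\cR_n^{\ret}(\cI)\ge cw^2$, as claimed.

\smallskip\emph{Step 5: the sequential case.}
Assume that $t=\cI/\log n\le1$. Choose $w=c_1t$, $M=n^3$ and $B=\lceil12\log n/\kappa\rceil$. Again $B\ge c\log n/\log\log n$, so $w\ge B^{-2}$ for large $n$. Since $D\le\log M$, the predictive information is at most $h(w)+w\log B+3w\log n$, which is below $\cI$ for small $c_1$. For $u\ge B/2$, the variable $\imath_u$ has mean at least $6\log n$ and variance $O(\log n)$. So \eqref{eq:gain}, with $s=u$, gives $v-Ev^{\seq}(\Pi_\cC)\ge c$. Here $\gamma_n=o(w)$, and \eqref{eq:low} gives $\cR_n^{\seq}(\cI)\ge cw$.
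\end{proof}

\section{Finite state-space models}\label{sec:hmm}

For $S\ge3$, let $\cH_S$ be the set of laws of $\mu_i=g(X_i)$, where $(X_i)$ is any stationary Markov chain with at most $S$ states and $|g|\le1$. If the model is known, the forward--backward recursions compute both the optimal filter and the optimal smoother in $O(nS^2)$ operations. We ask what is possible when it is unknown. Algorithms may be randomized, and they read the observations to a finite precision that is charged to their running time.

In the problem of \emph{learning parity with noise} (LPN), the unknown is $s\in\{0,1\}^N$. One receives independent samples $(x,\,s\cdot x+\zeta\bmod2)$, where $x$ is uniform and $\zeta$ is an independent Bernoulli($\nu$) variable, and one must find $s$ with probability at least $2/3$. We fix any $\nu\in(0,1/2)$, and constants in this section may depend on it. The algorithm of Blum, Kalai and Wasserman (2003) takes time $e^{O(N/\log N)}$. We know of none that takes time $e^{o(N/\log N)}$.

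\begin{theorem}\label{th:hmm}\mbox{}
\begin{itemize}
\item[i)] For each $\eta>0$ there is a $C_\eta$ such that the estimators \eqref{eq:est} have regret at most $\eta$ throughout $\cH_S$, when $n\ge S^{C_\eta}$ in the sequential case and $n\ge S^{C_\eta\log S}$ in the retrospective case. They take time polynomial in $n$.
\item[ii)] For $n\ge S$, some retrospective estimator has regret at most $CS^2(\log n)^{3/2}/\sqrt n$ throughout $\cH_S$.
\item[iii)] Suppose that an algorithm uses $n(S)\ge S$ observations, runs in time $T(S)$, and has retrospective regret at most $1/10$ throughout $\cH_S$. Then, for large $S$, LPN in dimension $\lfloor c\log^2S\rfloor$ can be solved in time polynomial in $S$ and $T(S)$.
\end{itemize}
\end{theorem}

By part iii), a polynomial $T$ would solve LPN in time $e^{O(\sqrt N)}$, and $T=S^{o(\log S/\log\log S)}$ would solve it in time $e^{o(N/\log N)}$.

The codes of Section \ref{sec:low} have too many states to prove part iii). We use instead a trellis code whose rate equals the capacity. For a uniform sign $\theta$ and $Z=\theta+\eps$, let $q$ now be the density of $Z$. Put $\imath=\log\{\varphi(Z-\theta)/q(Z)\}$ and $\kappa=E\imath\in(0,\log2)$. The Bayes risk $E\Var(\theta\mid Z)$ is at least twice the error probability of the sign of $Z$, so it exceeds $0.31$.

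Let $m$ be large and let $L=\lfloor m^2/(3200\Var\imath)\rfloor$. Choose a rational $R<1$ with $|R\log2-\kappa|\le1/L$. Put $j_u=\lfloor Ru\rfloor$ and $N=j_L+m$. Then $N\asymp m^2$, and $|j_u\log2-\kappa u|\le2$ for $u\le L$. Draw independent, uniformly random tables $\xi_u:\{0,1\}^m\to\{-1,1\}$, $u\le L$. Draw also independent uniform vectors $s_1,\dots,s_b\in\{0,1\}^N$, where $b=b_0m$ for a large constant $b_0$. A packet of length $B=L+b$ is generated from a uniform $x\in\{0,1\}^N$ and i.i.d.\ Bernoulli($\nu$) variables $\zeta_r$, by
\begin{equation}\label{eq:trellis}
\theta_u=\xi_u(x_{j_u+1},\dots,x_{j_u+m})\quad(u\le L),\qquad
\theta_{L+r}=(-1)^{s_r\cdot x+\zeta_r}\quad(r\le b).
\end{equation}
Call its law $\Pi_{\xi,s}$, and call the last $b$ symbols the checks. Let $\Pi_\xi$ be the law obtained when the checks are replaced by independent uniform signs.

\begin{proposition}\label{prop:trellis}
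As $m\to\infty$, with expectations taken over $\xi$ and $s$,
\[
Ev^{\ret}(\Pi_\xi)\ge0.27-o(1),\qquad Ev^{\ret}(\Pi_{\xi,s})\le0.02+o(1).
\]
\end{proposition}

\begin{proof}
In this proof $\theta$ and $Z$ denote the first $L$ coordinates. When $\xi$ is averaged out, $\theta_1,\dots,\theta_L$ are independent uniform signs. So the variables $\imath(u)=\log\{\varphi(Z_u-\theta_u)/q(Z_u)\}$ are i.i.d.\ copies of $\imath$. By Kolmogorov's inequality, the event
\[
\mathcal E=\Bigl\{\max_{u\le L}\Bigl|\sum_{i\le u}(\imath(i)-\kappa)\Bigr|\le m/4\Bigr\}
\]
has probability at least $0.995$. Take $J=\xi$ in Lemma \ref{lem:side}. With $\theta(x')$ denoting the word generated by $x'$,
\[
e^\ell=2^{-N}\sum_{x'}\prod_{u\le L}\frac{\varphi(Z_u-\theta_u(x'))}{q(Z_u)} .
\]

Condition on $(x,\theta,Z)$. Let $\mathcal A(x')$ be the set of $u$ for which $x'$ agrees with $x$ on the $m$ bits read by $\xi_u$. For $u\in\mathcal A(x')$ the $u$th factor is $e^{\imath(u)}$. For the other $u$, the $\theta_u(x')$ are independent uniform signs and the factors have mean one.

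Split $\mathcal A(x')$ into maximal intervals. An interval $[u,u']$ forces agreement on the bits $j_u+1,\dots,j_{u'}+m$. Different maximal intervals force disjoint sets of bits, since otherwise all the times between them would also lie in $\mathcal A(x')$. So the fraction of $x'$ having a given family of maximal intervals is at most the product of $2^{-(m+j_{u'}-j_u)}$ over the family. Since $(j_{u'}-j_u)\log2\ge\kappa(u'-u+1)-5$, summing over families gives
\[
E(e^\ell\mid x,\theta,Z)\le\prod_{u\le u'}\Bigl(1+2^{-m}\exp\Bigl\{5+\sum_{i=u}^{u'}(\imath(i)-\kappa)\Bigr\}\Bigr).
\]
On $\mathcal E$ this is at most $\exp(L^22^{-m}e^{5+m/2})$, which tends to 1. By Markov's inequality,
\begin{equation}\label{eq:typ}
P\bigl(\mathcal E\cap\{\ell<\sqrt m\}\bigr)\ge0.995-o(1).
\end{equation}
Lemma \ref{lem:side} i), with $k=L$ and $T=\sqrt m$, shows that knowing $\xi$ lowers the total risk for $\theta$ by at most $(0.04+o(1))L$. Without $\xi$ that risk exceeds $0.31L$. Under $\Pi_\xi$ the checks carry no information about $\theta$, and $L/B\to1$. This proves the first claim.

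The posterior probability of the true $x$, given $(Z,\xi)$, is $2^{-N}\exp\{\sum_u\imath(u)-\ell\}$. On the event in \eqref{eq:typ} it is at least $2^{-m}e^{-2-m/4-\sqrt m}\ge4^{-m}$. List all $x'$ whose posterior probability is at least $4^{-m}$. There are at most $4^m$ of them, and the list does not depend on $s$.

The sign of the $r$th observed check differs from $(-1)^{s_r\cdot x}$ with a fixed probability $\nu'<1/2$. These errors are independent of one another and of $(s,x,\xi,Z)$. For $x'\ne x$, the bits $s_r\cdot(x+x')$ are independent and uniform. Choose the member of the list that matches the most signs. By Hoeffding's inequality, the probability that $x$ is in the list but is not chosen is at most $(4^m+1)e^{-b(1/2-\nu')^2/2}$. This is $o(1)$ for large $b_0$. So $x$ is recovered with probability at least $0.995-o(1)$, and $Ev^{\ret}(\Pi_{\xi,s})\le4(0.005+o(1))+b/B$.
\end{proof}

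\begin{proof}[Proof of Theorem \ref{th:hmm}]
i) We have $\cH_S\subset\cP(\log S)$, so Theorems \ref{th:ret} and \ref{th:seq} apply.

ii) Round the initial law and each row of the transition matrix to within $n^{-2}$ in total variation, and round $g$ to within $n^{-2}$. This changes the risk of every $[-1,1]$-valued estimator by $O(1/n)$, and it leaves at most $\exp(CS^2\log n)$ models. Put any prior on these, and let $J$ be the model drawn. The Bayes regret is $\Delta/n$, with $\Delta$ as in Lemma \ref{lem:side} for $k=n$. Since $I(J;Y_1^n)\le CS^2\log n$, it is at most $CS^2(\log n)^{3/2}/\sqrt n$. The minimax theorem for a finite parameter set gives the claim.

iii) The law $P(\Pi_{\xi,s},1/2)$ is that of a function of a stationary Markov chain. The state consists of $U_i$, the current $m$ bits of $x$, the $b$ parities of the bits read so far, and the current symbol. There are at most $(B+1)2^{m+b+1}\le2^{(b_0+2)m}$ states. Take $m=\lfloor\log_2S/(b_0+2)\rfloor$. The law then belongs to $\cH_S$, and $N\ge c\log^2S$. Also $D\le(m+b+1)\log2=O(\sqrt B)$ and $n\ge S\ge B^4$, so the error in Lemma \ref{lem:packet} ii) is $o(1)$.

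Truncate the output of the algorithm to $[-1,1]$. By Lemma \ref{lem:packet} and Proposition \ref{prop:trellis}, its risk averaged over $(\xi,s)$ is
\begin{equation}\label{eq:gap}
\le0.11+o(1)\ \text{ under }P(\Pi_{\xi,s},\tfrac12),\qquad
\ge0.135-o(1)\ \text{ under }P(\Pi_\xi,\tfrac12).
\end{equation}
Let $\alpha_r$ be its average risk when the first $r$ checks follow \eqref{eq:trellis} and the others are uniform signs. By \eqref{eq:gap}, $\alpha_0-\alpha_b\ge0.02$ for large $S$.

Suppose we are given samples $(x,y)$ that are either LPN samples with some fixed secret, or uniformly distributed. Draw $\xi$, $U$, a uniform $r\le b$, and uniform $s_1,\dots,s_r$. Build each packet from a new sample, as follows. The first $L$ symbols and the first $r-1$ checks follow \eqref{eq:trellis}. The $r$th check is $(-1)^{y+s_r\cdot x}$. The remaining checks are uniform signs. Add Gaussian noise and run the algorithm. Since we generated $\mu$, we can compute the average squared error, which lies in $[0,4]$.

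The mean of this error is $b^{-1}\sum_{r=1}^b\alpha_r$ for LPN samples, whatever the secret. It is $b^{-1}\sum_{r=1}^b\alpha_{r-1}$ for uniform samples. The two means differ by at least $0.02/b$, and the second can be estimated by simulation. So $O(b^2\log N)$ repetitions decide between the two cases with error probability at most $1/(3N)$. Each repetition takes time polynomial in $S$ and $T(S)$.

The secret is now found in the standard way (see Blum et al., 1993). Replace the $j$th coordinate of every $x$ by a new random bit. The samples remain LPN samples if the $j$th bit of the secret is 0, and they become uniform if it is 1. Apply the test for each $j\le N$. A smaller dimension is handled by padding $x$ with random bits.
\end{proof}

The chains used in part iii) visit one fixed state at least once in every $O(\log^2S)$ steps. So the difficulty does not come from long-range dependence.

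\section{Appendix: Proof of Proposition \ref{prop:window}}

Fix $l\le k$. Let $\theta_i=\mu_{i-k+1}^i$, and let $\eps_{il}$ be the $l$th coordinate of $W_i-\theta_i$. We show that for every measurable $g$,
\begin{equation}\label{eq:orac}
\frac1n\sum_{i=k}^nE(\hat\theta_{il}-\theta_{il})^2\le\frac1n\sum_{i=k}^nE(g(W_i)-\theta_{il})^2+Ce^{-\lambda}.
\end{equation}
The proposition follows by taking $g(z)=E(\mu_l\mid Y_1^k=z)$, and using convexity for $\hat\mu^{\ret}$. The boundary terms add at most $2k/n\le e^{-\lambda}$.

\smallskip\emph{The oracle.}
Condition on $\mu$, and put
\[
p_i(z)=\frac1n\sum_{j=k}^i\varphi(z-\theta_j),\qquad
R_j(g)=\int(g(z)-\theta_{jl})^2\varphi(z-\theta_j)\,dz .
\]
The function $\delta^i(z)=z_l+\partial_lp_i(z)/p_i(z)$ minimizes $\sum_{j\le i}R_j$. As in Samuel (1965), induction on $i$ gives
\[
\sum_{j\le i}R_j(\delta^j)\le\sum_{j<i}R_j(\delta^{i-1})+R_i(\delta^i)\le\sum_{j\le i}R_j(\delta^i).
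\]
Hence $\sum_jR_j(\delta^j)\le\sum_jR_j(g)$. It remains to compare $\hat\theta_{il}$ with $\delta^i(W_i)$.

\smallskip\emph{The kernel estimate.}
A ball of radius $r$ in $\R^k$ has volume at most $(2\pi er^2/k)^{k/2}$. So $|K|$ and $|\partial_lK|$ are at most $\Omega(100e\lambda/2\pi)^{k/2}\le e^{5k\lambda}$. By Fourier inversion, both $E(K(z-W_j)\mid\mu)-\varphi(z-\theta_j)$ and its $l$th partial derivative are bounded in absolute value by
\[
(2\pi)^{-k}\int_{\|\omega\|>\Omega}\|\omega\|e^{-\|\omega\|^2/2}d\omega\le e^{-\Omega^2/4}\pi^{-k/2}\sqrt{2k}\le e^{-25k\lambda}.
\]
Given $\mu$, windows at distance $k$ or more are independent. Also, $\hat p_i$ omits at most $k$ of the terms of $p_i$. Put $G_i=|\hat p_i-p_i|+|\partial_l\hat p_i-\partial_lp_i|$. Since $n\ge e^{64k\lambda}$, for every $z$
\begin{equation}\label{eq:kern}
E(G_i(z)\mid\mu)\le2\bigl(k/n+e^{-25k\lambda}+\sqrt{2k/n}\,e^{5k\lambda}\bigr)\le6e^{-25k\lambda}.
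\end{equation}
The same bound holds for $G_i(W_i)$, because $W_i$ is independent of $\hat p_i$ given $\mu$.

\smallskip\emph{The exceptional events.}
Let $\mathcal B_i=\{|\eps_{il}|>e^\lambda\}\cup\{p_i(W_i)<\rho\}$. For each $z$ the numbers $p_i(z)$ are increasing partial sums, so
\[
\frac1n\sum_i\varphi(z-\theta_i)\ind(p_i(z)<\rho)\le\rho .
\]
Integrate this over the ball $\|z\|^2\le ke^{6\lambda}$, whose volume is at most $e^{5k\lambda}$. Unconditionally, $W_i$ falls outside this ball with probability at most $(1+A)e^{-6\lambda}$. Also $P(|\eps_{il}|>e^\lambda)\le15e^{-6\lambda}$. Therefore $n^{-1}\sum_iP(\mathcal B_i)\le Ce^{-6\lambda}$. The loss of $\hat\theta_{il}$ never exceeds $(|\eps_{il}|+e^\lambda)^2$. By the Cauchy--Schwarz inequality, the events $\mathcal B_i$ contribute at most $Ce^{-\lambda}$ to the left side of \eqref{eq:orac}.

\smallskip\emph{Conclusion.}
Outside $\mathcal B_i$ we have $|\eps_{il}|\le e^\lambda$, so truncating $\partial_lp_i/p_i$ does not increase the loss of $\delta^i$. There $p_i(W_i)\ge\rho$, and $|\partial_lp_i|\le1$ always. The two truncated ratios therefore differ by at most $G_i(W_i)/\rho^2$. Thus, outside $\mathcal B_i$,
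\[
(\hat\theta_{il}-\theta_{il})^2\le(\delta^i(W_i)-\theta_{il})^2+4e^\lambda G_i(W_i)/\rho^2 .
\]
By \eqref{eq:kern} the last term has mean at most $24e^{\lambda-3k\lambda}\le24e^{-2\lambda}$. This proves \eqref{eq:orac}.\qed

\vspace{3ex}
\noindent{\bf\Large References}

\begin{list}{}{\setlength{\itemindent}{-1em}\setlength{\itemsep}{0.2em}}
\item Aizenman, M. and Wehr, J. (1990). Rounding effects of quenched randomness on first-order phase transitions. {\it Comm. Math. Phys.} {\bf 130}, 489--528.
\item Bialek, W., Nemenman, I. and Tishby, N. (2001). Predictability, complexity, and learning. {\it Neural Computation} {\bf 13}, 2409--2463.
\item Blum, A., Furst, M., Kearns, M. and Lipton, R.J. (1993). Cryptographic primitives based on hard learning problems. {\it CRYPTO '93}, 278--291.
\item Blum, A., Kalai, A. and Wasserman, H. (2003). Noise-tolerant learning, the parity problem, and the statistical query model. {\it J. ACM} {\bf 50}, 506--519.
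\item Brown, L.D. (1971). Admissible estimators, recurrent diffusions, and insoluble boundary value problems. {\it Ann. Math. Stat.} {\bf 42}, 855--903.
\item Gilliland, D.C. and Hannan, J.F. (1969). On an extended compound decision problem. {\it Ann. Math. Stat.} {\bf 40}, 1536--1541.
\item Greenshtein, E., Mansura, A. and Ritov, Y. (2014). Empirical Bayes improvement of Kalman filter type of estimators. arXiv:1406.1000.
\item Greenshtein, E., Mantzura, A. and Ritov, Y. (2019). Nonparametric empirical Bayes improvement of shrinkage estimators with applications to time series. {\it Bernoulli} {\bf 25}, 3459--3478.
\item Guo, D., Shamai, S. and Verd\'u, S. (2005). Mutual information and minimum mean-square error in Gaussian channels. {\it IEEE Trans. Inform. Theory} {\bf 51}, 1261--1282.
\item Han, Q. and Zhang, C.-H. (2026). Empirical Bayes for correlated Gaussian sequence model. arXiv:2607.03596.
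\item Han, T.S. and Verd\'u, S. (1993). Approximation theory of output statistics. {\it IEEE Trans. Inform. Theory} {\bf 39}, 752--772.
\item Han, Y., Jiang, T. and Wu, Y. (2024). Prediction from compression for models with infinite memory, with applications to hidden Markov and renewal processes. arXiv:2404.15454.
\item Jiang, W. and Zhang, C.-H. (2009). General maximum likelihood empirical Bayes estimation of normal means. {\it Ann. Stat.} {\bf 37}, 1647--1684.
\item Kearns, M., Mansour, Y., Ron, D., Rubinfeld, R., Schapire, R. and Sellie, L. (1994). On the learnability of discrete distributions. {\it Proc. 26th STOC}, 273--282.
\item Lember, J. and Sova, J. (2021). Exponential forgetting of smoothing distributions for pairwise Markov models. arXiv:2103.05474.
\item Mossel, E. and Roch, S. (2006). Learning nonsingular phylogenies and hidden Markov models. {\it Ann. Appl. Probab.} {\bf 16}, 583--614.
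\item Polyanskiy, Y., Poor, H.V. and Verd\'u, S. (2010). Channel coding rate in the finite blocklength regime. {\it IEEE Trans. Inform. Theory} {\bf 56}, 2307--2359.
\item Robbins, H. (1951). Asymptotically subminimax solutions of compound statistical decision problems. {\it Proc. Second Berkeley Symp.}, 131--148.
\item Saha, S. and Guntuboyina, A. (2020). On the nonparametric maximum likelihood estimator for Gaussian location mixture densities with application to Gaussian denoising. {\it Ann. Stat.} {\bf 48}, 738--762.
\item Samuel, E. (1965). Sequential compound estimators. {\it Ann. Math. Stat.} {\bf 36}, 879--889.
\item Sharan, V., Kakade, S., Liang, P. and Valiant, G. (2018). Prediction with a short memory. {\it Proc. 50th STOC}. arXiv:1612.02526.
\item Sivaramakrishnan, K. and Weissman, T. (2008). Universal denoising of discrete-time continuous-amplitude signals. {\it IEEE Trans. Inform. Theory} {\bf 54}, 5632--5660.
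\item Viterbi, A.J. (1967). Error bounds for convolutional codes and an asymptotically optimum decoding algorithm. {\it IEEE Trans. Inform. Theory} {\bf 13}, 260--269.
\item Weissman, T., Ordentlich, E., Seroussi, G., Verd\'u, S. and Weinberger, M.J. (2005). Universal discrete denoising: known channel. {\it IEEE Trans. Inform. Theory} {\bf 51}, 5--28.
\item Weissman, T., Ordentlich, E., Weinberger, M.J., Somekh-Baruch, A. and Merhav, N. (2007). Universal filtering via prediction. {\it IEEE Trans. Inform. Theory} {\bf 53}, 1253--1264.
\item Zhang, C.-H. (1997). Empirical Bayes and compound estimation of normal means. {\it Statistica Sinica} {\bf 7}, 181--193.
\end{list}

\end{document}
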